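\documentclass{article}
\usepackage{mathtools,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\GW}{\mathrm{GW}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
\textbf{\large Beyond additive error: a fully polynomial approximation scheme\\ for every multilinear Gromov-Wasserstein distance}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multilinear Gromov-Wasserstein distances compare shapes up to a matrix group, and one of them tells a molecule from its mirror image. Soubrier, Woollard, Warren and Dao Duc, who introduced these distances, approximate them in fixed dimension $d$ with an additive error, for concave costs and for bounded, non-degenerate marginals. We remove these assumptions and obtain a relative error. For any finite family of multilinear forms and any two weighted clouds of $N$ points, a deterministic algorithm finds a coupling within a factor $1+\epsilon$ of the optimum by solving $N^{d-1}\epsilon^{-(d^2-1)/2}$ optimal transport problems, up to logarithmic factors. The constants do not depend on the points, the weights or the coefficients of the forms. For an additive error the factor $N^{d-1}$ disappears, and in dimension $3$ the exponent of $1/\epsilon$ in the running time drops from $80$ to $4$. We show that no method certifying its output by cutting planes achieves an exponent below $(d^2-1)/2$ for all families of forms. The scheme also applies to the classical 2-Gromov-Wasserstein distance.
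\end{abstract}

\section{Introduction}

In shape analysis, the pairs that are hardest to classify are those that nearly coincide. Two conformations of a molecule, or the two enantiomers of a nearly flat one, can be at a distance much smaller than their size. An error proportional to that size then says little about the distance, and does not even decide whether it vanishes. Can a chirality-sensitive distance be computed to a given \emph{relative} accuracy, in a time that does not depend on how close or how flat the shapes are?

To state the problem, let $\mu,\nu$ be probability measures on $\R^d$, $d\ge2$, with at most $N\geq 2$ atoms each, and let $\Pi(\mu,\nu)$ be their set of couplings. Let $(m_k)$ be a finite family of multilinear forms of degrees $2\le n_k\le n$. Soubrier et al.\ \cite{SWWD} extended the Gromov-Wasserstein distance \cite{Mem} by setting
\begin{equation}\label{eq:GW}
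\GW_m(\mu,\nu)^2=\min_{\pi\in\Pi(\mu,\nu)}F(\pi),\qquad F(\pi)=\sum_k\int\big(m_k(\mathbf x)-m_k(\mathbf y)\big)^2\,d\pi^{\otimes n_k}.
\end{equation}
The inner product gives the distance IGW and the determinant gives DGW. The pair $(\sqrt t\,\langle\cdot,\cdot\rangle,\sqrt{1-t}\,\det)$ gives the chiral distance $\mathrm{CGW}_t$. The cost $F$ is a polynomial in the matrix $\Sigma^\pi=\int xy^Td\pi$, and \cite{SWWD} encloses the set of these matrices between two polytopes, in the spirit of the cutting-plane method of Ryner et al.\ \cite{RKK}. Their main result \cite[Theorem 3]{SWWD} approximates $\GW_m^2$ with additive error $\epsilon$ in time
\begin{equation}\label{eq:old}
O\Big(N^3\ln(N)\,\epsilon^{-(d^2-1)}+\epsilon^{-2(d^2-1)(\lfloor d^2/2\rfloor+1)}\Big).
\end{equation}
It requires a concave cost, which excludes DGW and restricts $t$ in $\mathrm{CGW}_t$. Its constants depend on the forms, on the radius of the supports and on a positive lower bound for the covariance matrices.

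For concave costs, better additive bounds follow from standard tools. One can place a grid of mesh $\sqrt\epsilon$ on the dual variable of \cite{ZGMS}, much as Vavasis \cite{Vav} does for quadratic programs with few negative eigenvalues. The error is then still measured against the size of the shapes. The relative-error scheme of Mittal and Schulz \cite{MS} for low-rank objectives needs a monotone function of positive linear forms, whereas $F$ is small because large terms cancel. Relative guarantees are known for Procrustes-type distances, where one minimizes over a rigid motion. There are approximation schemes for the earth mover's distance \cite{CGKR,DX}, constant-factor algorithms for registration \cite{JMKF}, and a recent exact algorithm for equally weighted planar clouds \cite{BCS}. Problem \eqref{eq:GW} has no rigid motion among its variables, and its invariance group need not be compact. We know of no earlier polynomial scheme with relative error for it, even for IGW in the plane.

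In this paper, we give such a scheme for every family of forms. In Section \ref{sec:theory} we construct a seminorm in which $F$ has curvature at most $n$, whatever the data. In this seminorm a minimizer of $F$ lies close to a good solution of an auxiliary Procrustes problem, and these solutions form $O(N^{d-1})$ clusters. In Section \ref{sec:algo} we find the clusters and minimize $F$ near each of them, which yields our main result, Theorem \ref{thm:main}. Its additive version replaces \eqref{eq:old} by $N^3\ln(N)\,\epsilon^{-(d^2-1)/2}$, up to powers of $\ln(1/\epsilon)$, without any of the assumptions above. Theorem \ref{thm:lower} shows that this exponent is optimal for cutting-plane methods.

\section{The multilinear cost and its geometry near a minimizer}\label{sec:theory}

The results of this section are proved in Supplementary \ref{app:theory}. To cover the classical distance at the same time, we allow an arbitrary cost $c(x,y)\ge0$ and study
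\[
\E(\pi)=F(\pi)+\int c\,d\pi,\qquad \E^*=\min_{\pi\in\Pi(\mu,\nu)}\E(\pi).
\]
The case $c=0$ is \eqref{eq:GW}. We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices and tensors. A \emph{contraction} is a matrix of operator norm at most $1$.

\subsection{A seminorm adapted to the forms and the marginals}

Let $\tilde\Sigma^\mu=\int xx^Td\mu$, and let $H_\mu$ be the orthogonal projector onto its range. Each atom of $\mu$ can be written $x=(\tilde\Sigma^\mu)^{1/2}\hat x$ with a unique $\hat x$ in this range, and $\int\hat x\hat x^Td\mu=H_\mu$. Define $\tilde\Sigma^\nu$, $H_\nu$ and $\hat y$ in the same way. By the Cauchy-Schwarz inequality, $S^\pi=\int\hat x\hat y^Td\pi$ is a contraction. Viewing $m_k$ as a tensor, we set
\[
a_k=\big((\tilde\Sigma^\mu)^{1/2}\big)^{\otimes n_k}m_k,\qquad b_k=\big((\tilde\Sigma^\nu)^{1/2}\big)^{\otimes n_k}m_k .
\]
Expanding the square in \eqref{eq:GW}, as in \cite[Proposition 4]{SWWD}, gives $F(\pi)=f(S^\pi)$, where
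\[
f=\sum_kf_k,\qquad f_k(S)=\|a_k\|^2+\|b_k\|^2-2\langle a_k,S^{\otimes n_k}b_k\rangle .
\]
The size of the problem is measured by
\[
\Lambda=\sum_k\big(\|a_k\|^2+\|b_k\|^2\big)=\sum_k\Big(\int m_k^2\,d\mu^{\otimes n_k}+\int m_k^2\,d\nu^{\otimes n_k}\Big).
\]
On contractions we have $f_k\ge0$ and $f\le2\Lambda$.

\begin{definition}
Let $A_{k,i}$ be the tensor $a_k$ written as a $d\times d^{n_k-1}$ matrix whose rows are indexed by slot $i$. Let $A$ be the horizontal concatenation of all the $A_{k,i}$, and build $B_{k,i}$ and $B$ from the $b_k$ in the same order. For $\Delta\in\R^{d\times d}$ we define
\[
\alpha=(AA^T)^{1/2},\qquad\beta=(BB^T)^{1/2},\qquad\|\Delta\|_m^2=\|\alpha\Delta\|^2+\|\Delta\beta\|^2 .
\]
To a contraction $W\in\R^{d\times d}$ we associate the affine cost
\[
L_W(\pi)=\|\alpha\|^2+\|\beta\|^2-2\langle\alpha W\beta,S^\pi\rangle+\int c\,d\pi .
\]
\end{definition}

\begin{proposition}\label{prop:smooth}
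\emph{(a)} For every contraction $S$ and every $\Delta$, we have $|\nabla^2f(S)[\Delta,\Delta]|\le n\|\Delta\|_m^2$. If $\|\Delta\|_m=0$, then $f(\cdot+\Delta)=f$.

\emph{(b)} For every coupling $\pi$ there is a contraction $W_\pi$ such that $L_{W_\pi}(\pi)\le n\E(\pi)$ and, for every coupling $\pi'$, the derivative of $\E$ at $\pi$ in the direction $\pi'-\pi$ is $L_{W_\pi}(\pi')-L_{W_\pi}(\pi)$.
\end{proposition}

Although $L_W$ is affine, its sublevel sets among couplings are small in the same seminorm.

\begin{lemma}\label{lem:growth}
For every contraction $W$ and every coupling $\pi$,
\[
\max\big(\|\alpha S^\pi-W\beta\|^2,\ \|S^\pi\beta-\alpha W\|^2\big)+\int c\,d\pi\le L_W(\pi).
\]
In particular, if $L_W(\pi)\le\sigma^2$ and $L_W(\pi')\le\sigma^2$, then $\Delta=S^{\pi'}-S^\pi$ satisfies $\|\alpha\Delta\|\le2\sigma$ and $\|\Delta\|_m\le\sqrt8\,\sigma$.
\end{lemma}

\subsection{An auxiliary Procrustes problem}

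The ranges of $\alpha$ and $\beta$ lie in those of $H_\mu$ and $H_\nu$. For $g\in O(d)$ we therefore have
\[
L_g(\pi)=\int\big(\|g^T\alpha\hat x-\beta\hat y\|^2+c\big)\,d\pi .
\]
Let $\pi_g$ be a solution of the optimal transport (OT) problem $\min_\pi L_g(\pi)$, and let $\omega(g)=L_g(\pi_g)^{1/2}$. By Minkowski's inequality, both $g\mapsto L_g(\pi)^{1/2}$ and $\omega$ are $1$-Lipschitz for the pseudo-distance
\[
d_\alpha(g,g')=\|\alpha(g-g')\| .
\]
We fix a minimizer $\pi^*$ of $\E$ and put $r_*=\sqrt{n\E^*}$.

\begin{proposition}\label{prop:procrustes}
There is $g^*\in O(d)$ with $\omega(g^*)\le r_*$ and the following property. For every $g\in O(d)$, with $\sigma=r_*+d_\alpha(g,g^*)$,
\[
\|S^{\pi_g}-S^{\pi^*}\|_m\le\sqrt8\,\sigma\qquad\text{and}\qquad\E(\pi_g)\le9n\sigma^2 .
\]
\end{proposition}

The group that appears here is $O(d)$, whatever the invariance group of the forms. Minimizing $\omega$ does not solve our problem, however. For $\mathrm{CGW}_t$ and two enantiomers, $\omega$ vanishes at a reflection while the distance is positive. We have to examine every region where $\omega$ is small, and the next result bounds their number.

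\begin{proposition}\label{prop:few}
\emph{(a)} With $O(N^d)$ operations one can compute a set $\G_0\subset O(d)$ of at most $2N^{d-1}$ matrices such that $d_\alpha(g,\G_0)\le5d\sqrt N\,\omega(g)$ for all $g\in O(d)$.

\emph{(b)} For every $r>0$, the set $\{\omega\le r\}$ is covered by at most $4N^{d-1}$ balls of $d_\alpha$-radius $14d^{3/2}r$.
\end{proposition}

For $d=2$, the symmetries of a regular $N$-gon show that the order of the count in (b) is attained. The proof guesses the partners of a few atoms, a classical idea in point set matching \cite{GMO,CGKR,JMKF}. We choose these atoms by volume sampling \cite{DRVW}, which makes the constants independent of the weights and of the conditioning.

\section{Solving multilinear Gromov-Wasserstein problems to relative accuracy}\label{sec:algo}

As in \cite{SWWD}, we count operations on real numbers. We charge unit cost for the real roots of a polynomial of bounded degree, and hence for a $d\times d$ singular value decomposition. An OT problem costs $O(N^3\ln N)$ operations \cite{Orl}. Unless stated otherwise, implied constants depend only on $d$, $n$ and the number of forms. We set
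\[
D=d^2\ \text{ if }c=0,\qquad D=d^2+1\ \text{ otherwise.}
\]
Proofs are in Supplementary \ref{app:algo}. The algorithm has two stages.

(i) [Section \ref{sec:locate}] We list $O(N^{d-1})$ couplings, one of which is within $O(\sqrt{\E^*})$ of $\pi^*$.

(ii) [Section \ref{sec:near}] Around each of them, we search a region of that size to accuracy $\epsilon\E^*$.

\subsection{Locating a global minimizer}\label{sec:locate}

The set $\G_0$ determines $\E^*$ up to a factor $O(N)$. We then halve a search radius $O(\ln N)$ times, each time subdividing the current regions of $O(d)$ and discarding those on which $\omega$ is too large. By Proposition \ref{prop:few}(b), only $O(N^{d-1})$ regions survive each round.

\begin{proposition}\label{prop:locate}
By solving $O(N^{d-1}\ln N)$ OT problems, whose cost dominates the running time, one can compute either a coupling with $\E(\pi)=0$, or a number $\rho$ with $0<\rho\le108n^2r_*$ and a list of $O(N^{d-1})$ couplings $\pi_0$. In the second case all of them satisfy $n\E(\pi_0)\le\rho^2$, and at least one satisfies $\|S^{\pi_0}-S^{\pi^*}\|_m\le\rho$.
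\end{proposition}

\subsection{Optimization of the cost near a given coupling}\label{sec:near}

Given $\pi_0$ and $\rho>0$, we represent a coupling by
\[
J\pi=\Big(\alpha S^\pi,\ S^\pi\beta,\ \frac1{24n\rho}\int c\,d\pi\Big)\in V,\qquad V=\{(\alpha S,S\beta,s):S\in\R^{d\times d},\ s\in\R\}.
\]
The last coordinate is omitted when $c=0$, so $V$ is a Euclidean space of dimension at most $D$. Let $K=J(\Pi(\mu,\nu))$. Minimizing a linear form over the polytope $K$ is an OT problem. By Proposition \ref{prop:smooth}(a), the formula $\Phi(\alpha S,S\beta,s)=f(S)+24n\rho s$ defines a polynomial on $V$, whose gradient is $n$-Lipschitz on $K$. We have $\E=\Phi\circ J$.

Algorithm \ref{alg:near} projects a net of a sphere onto $K$, as in the approximation of convex bodies by Dudley \cite{Dud} and Bronshtein and Ivanov \cite{BI}. Our sphere is centered one gradient step away from $J\pi_0$, and it may be far smaller than $K$. No enclosing polytope is stored.

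\begin{algorithm}[ht]
\caption{Search near $\pi_0$}\label{alg:near}
\begin{algorithmic}[1]
\Require $\pi_0$, $\rho>0$ with $n\E(\pi_0)\le\rho^2$, and $0<\eta\le1/2$
\State $u_0\gets J\pi_0$, \quad $p_0\gets u_0-\nabla\Phi(u_0)/n$, \quad $h\gets\rho\sqrt{\eta/(3n)}$
\For{$p$ in an $h$-net of the sphere of center $p_0$ and radius $4\rho$ in $V$}
\State Find $u_p\in K$, with a coupling representing it, such that $\|u_p-p\|^2\le\dist(p,K)^2+h^2$\label{line:proj}
\State Minimize $\Phi$ on the segment $[u_0,u_p]$
\EndFor
\State\Return the best coupling found ($\pi_0$ if $V=\{0\}$)
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:proj}
Line \ref{line:proj} can be carried out with $O(\ln(1/\eta))$ OT problems and $O(\ln^{D+1}(1/\eta))$ further operations.
\end{lemma}

The diameter of $K$ does not appear in this bound. The reason is that Lemma \ref{lem:growth} confines the solutions of all these OT problems to a ball of radius $O(\rho)$.

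\begin{proposition}\label{prop:near}
Algorithm \ref{alg:near} solves $O(\eta^{-(D-1)/2}\ln(1/\eta))$ OT problems. If $\|S^{\pi_0}-S^{\pi^*}\|_m\le\rho$, its output satisfies $\E(\pi)\le\E^*+\eta\rho^2$.
\end{proposition}

\subsection{Global optimization for an arbitrary cost}

\begin{theorem}\label{thm:main}
Let $(m_k)$ be any finite family of multilinear forms on $\R^d$ of degrees between $2$ and $n$. Let $\mu,\nu$ be any probability measures with at most $N$ atoms, let $c\ge0$, and let $0<\epsilon\le1/2$. There are deterministic algorithms that return $\pi\in\Pi(\mu,\nu)$ after solving at most $T$ OT problems, with the following guarantees.
\begin{itemize}
\item[(a)] \emph{Relative error:} $\E(\pi)\le(1+\epsilon)\E^*$, with
\[
T=O\Big(N^{d-1}\big(\ln N+\epsilon^{-(D-1)/2}\ln(1/\epsilon)\big)\Big)
\]
and memory $O(N^2+N^{d-1}\ln N+\ln(1/\epsilon))$.
\item[(b)] \emph{Additive error:} $\E(\pi)\le\E^*+\epsilon\Lambda$, with
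\[
T=O\big(\epsilon^{-(D-1)/2}\ln(1/\epsilon)\big)
\]
and memory $O(N^2+\ln(1/\epsilon))$.
\end{itemize}
In both cases the total number of operations is $O\big(T\,(N^3\ln N+\ln^D(1/\epsilon))\big)$. For $c=0$ we have $\E^*=\GW_m(\mu,\nu)^2$ and $D=d^2$.
\end{theorem}

For supports in a ball of radius $R$, the quantity $\Lambda$ is bounded in terms of $R$ and the forms. Part (b) therefore improves \eqref{eq:old} on every class of instances to which that bound applies. The table compares the exponents of $1/\epsilon$ for $\GW_m$, ignoring logarithms.
\begin{center}
\begin{tabular}{|l|cc|cc|}
\hline
&\multicolumn{2}{c|}{\cite[Theorem 3]{SWWD}}&\multicolumn{2}{c|}{Theorem \ref{thm:main}}\\
&$d=2$&$d=3$&$d=2$&$d=3$\\\hline
OT problems&3&8&3/2&4\\
Total time&18&80&3/2&4\\
Memory&9&40&0&0\\\hline
\end{tabular}
\end{center}
Both parts cover DGW, and $\mathrm{CGW}_t$ for all $t$. Part (a) also decides exactly whether the distance is zero. We next turn to the classical distance
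\[
\GW_2(\mu,\nu)^2=\min_{\pi\in\Pi(\mu,\nu)}\int\big(\|x-x'\|^2-\|y-y'\|^2\big)^2d\pi^{\otimes2}.
\]

\begin{corollary}\label{cor:GW2}
A coupling whose cost is at most $(1+\epsilon)\GW_2(\mu,\nu)^2$ can be computed by solving $O\big(N^{d-1}(\ln N+\epsilon^{-d^2/2}\ln(1/\epsilon))\big)$ OT problems, with a constant depending only on $d$.
\end{corollary}

The corresponding bound in \cite[Section 3.3]{SWWD} is additive, has exponent $108$ for $d=3$, and has a constant that depends on the marginals.

\begin{remark}
A polynomial in $x_1,\dots,x_n$ of degree at most $l$ in each argument is multilinear in the vectors of monomials of these arguments. Theorem \ref{thm:main} thus applies to every polynomial similarity function, with $d$ replaced by $\binom{d+l}{l}$. The cost $c$ can also encode labels such as atom types, as in the fused distance of \cite{VCFTC}.
\end{remark}

\subsection{Optimality of the exponent}

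Let $c=0$. Write $F(\pi)=\Lambda-2Q(\Sigma^\pi)$, where $Q(\Sigma)=\sum_k\langle m_k,\Sigma^{\otimes n_k}m_k\rangle$, and let $P_\Pi=\{\Sigma^\pi:\pi\in\Pi(\mu,\nu)\}$. Each OT problem gives a half-space containing $P_\Pi$, and the methods of \cite{RKK,SWWD} certify their output by optimizing over an intersection of half-spaces. We also let a certificate use the set
\[
\mathcal C=\{(\tilde\Sigma^\mu)^{1/2}S(\tilde\Sigma^\nu)^{1/2}:S\text{ a contraction}\}\supset P_\Pi,
\]
which is known in advance.

\begin{definition}
An \emph{$\epsilon$-certificate} is a finite set of closed half-spaces containing $P_\Pi$ whose intersection $P^+$ satisfies $\min_{P^+\cap\,\mathcal C}(\Lambda-2Q)\ge\GW_m(\mu,\nu)^2-\epsilon\Lambda$.
\end{definition}

\begin{theorem}\label{thm:lower}
\emph{(a)} The OT problems solved in Theorem \ref{thm:main}(b) yield an $\epsilon$-certificate with $O(\epsilon^{-(d^2-1)/2}\ln(1/\epsilon))$ half-spaces.

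\emph{(b)} For every $d\ge2$ and $\gamma>0$, there are a finite family of forms on $\R^d$ and a constant $c_0>0$ with the following property. For all small $\epsilon$, there are finitely supported $\mu,\nu$ for which every $\epsilon$-certificate has at least $c_0\,\epsilon^{-(d^2-1)/2+\gamma}$ half-spaces.
\end{theorem}

\section{Conclusion and discussion}

In fixed dimension, every multilinear Gromov-Wasserstein distance can be approximated within a factor $1+\epsilon$ by a number of operations polynomial in $N$ and $1/\epsilon$. Concavity of the cost is not needed, and neither is any control on the radius or the conditioning of the marginals.

Several questions remain open. The family in Theorem \ref{thm:lower} is built for the purpose, its degree depends on $\gamma$, and the marginals there have bounded second moments but not uniformly bounded supports. A smaller exponent may be possible for a particular distance such as CGW, or for algorithms that do not rely on cuts. We do not know whether the count $N^{d-1}$ in Proposition \ref{prop:few} can be lowered for $d\ge3$. Finally, our bounds concern exact real arithmetic. We have not studied bit complexity or implemented the algorithm, and the constants have not been optimized.

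\begin{thebibliography}{99}\small
\bibitem{BCS} S. S. Bhattacharjee, D. Campbell, R. Shome. Rubix: global correspondence-free point set alignment through assignment geometry. arXiv:2610.10408, 2026.
\bibitem{BI} E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 1975.
\bibitem{Bub} S. Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{CGKR} S. Cabello, P. Giannopoulos, C. Knauer, G. Rote. Matching point sets with respect to the earth mover's distance. \emph{Comput. Geom.} 39, 2008.
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2, 2006.
\bibitem{DX} H. Ding, J. Xu. FPTAS for minimizing the earth mover's distance under rigid transformations and related problems. \emph{Algorithmica} 78, 2017.
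\bibitem{Dud} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{GMO} M. T. Goodrich, J. S. B. Mitchell, M. W. Orletsky. Approximate geometric pattern matching under rigid motions. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 21, 1999.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{JMKF} I. Jubran, A. Maalouf, R. Kimmel, D. Feldman. Provably approximated ICP. arXiv:2101.03588, 2021.
\bibitem{Mem} F. M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.} 11, 2011.
\bibitem{MS} S. Mittal, A. S. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. \emph{Math. Program.} 141, 2013.
\bibitem{Orl} J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. \emph{Oper. Res.} 41, 1993.
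\bibitem{RKK} M. Ryner, J. Kronqvist, J. Karlsson. Globally solving the Gromov-Wasserstein problem for point clouds in low dimensional Euclidean spaces. \emph{NeurIPS}, 2023.
\bibitem{SWWD} C. Soubrier, G. Woollard, A. Warren, K. Dao Duc. Beyond Procrustes distances: a multilinear Gromov-Wasserstein distance capturing chirality. arXiv:2608.27774, 2026.
\bibitem{Vav} S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.} 57, 1992.
\bibitem{VCFTC} T. Vayer, L. Chapel, R. Flamary, R. Tavenard, N. Courty. Fused Gromov-Wasserstein distance for structured objects. \emph{Algorithms} 13, 2020.
\bibitem{ZGMS} Z. Zhang, Z. Goldfeld, Y. Mroueh, B. K. Sriperumbudur. Gromov-Wasserstein distances: entropic regularization, duality and sample complexity. \emph{Ann. Statist.} 52, 2024.
\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:theory}}\label{app:theory}

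\subsubsection*{Proof of Proposition \ref{prop:smooth}}
\begin{proof}
By polar decomposition, $A=\alpha U_A$ and $B=\beta U_B$ with contractions $U_A,U_B$. Let $\Gamma(S)$ be block diagonal, with one block $S^{\otimes(n_k-1)}$ for each pair $(k,i)$. Differentiating slot by slot gives, for every matrix $S$,
\[
\nabla f(S)=-2\sum_{k,i}A_{k,i}S^{\otimes(n_k-1)}B_{k,i}^T=-2\alpha W(S)\beta,\qquad W(S)=U_A\Gamma(S)U_B^T .
\]
In particular, $f$ is constant in every direction $\Delta$ with $\|\Delta\|_m=0$.

Now let $S$ be a contraction. Then so is $W(S)$. Euler's identity gives $\langle\alpha W(S)\beta,S\rangle=\sum_kn_k\langle a_k,S^{\otimes n_k}b_k\rangle$, and by definition
\begin{equation}\label{eq:trace}
\|\alpha\|^2+\|\beta\|^2=\sum_kn_k\big(\|a_k\|^2+\|b_k\|^2\big)\le n\Lambda .
\end{equation}
Since $f_k(S)\ge0$, it follows that
\[
\|\alpha\|^2+\|\beta\|^2-2\langle\alpha W(S)\beta,S\rangle=\sum_kn_kf_k(S)\le nf(S).
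\]
This proves (b) with $W_\pi=W(S^\pi)$.

Finally, $\nabla^2f(S)[\Delta,\Delta]=-2\sum_k\sum_{i\ne j}\langle a_k,M_{k,i,j}b_k\rangle$, where $M_{k,i,j}$ is the tensor product with $\Delta$ in slots $i,j$ and $S$ in the others. Moving the factor in slot $i$ onto $a_k$ bounds the absolute value of each inner product by $\|\Delta^TA_{k,i}\|\,\|\Delta B_{k,j}\|$. By Cauchy-Schwarz, first in $i$ and $j$ and then in $k$,
\[
|\nabla^2f(S)[\Delta,\Delta]|\le2n\|\Delta^TA\|\,\|\Delta B\|=2n\|\alpha\Delta\|\,\|\Delta\beta\|\le n\|\Delta\|_m^2.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:growth}}
\begin{proof}
As $S=S^\pi$ and $W$ are contractions,
\[
\|\alpha S-W\beta\|^2=\|\alpha S\|^2+\|W\beta\|^2-2\langle\alpha W\beta,S\rangle\le\|\alpha\|^2+\|\beta\|^2-2\langle\alpha W\beta,S\rangle .
\]
The expansion of $\|S\beta-\alpha W\|^2$ has the same cross term and obeys the same bound. For the last assertion, the triangle inequality gives $\|\alpha\Delta\|\le2\sigma$ and $\|\Delta\beta\|\le2\sigma$.
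\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:procrustes}}
\begin{proof}
Let $W=W_{\pi^*}$, so that $L_W(\pi^*)\le r_*^2$. The value $L_W(\pi^*)$ is affine in $W$, and every contraction is a convex combination of orthogonal matrices. Hence some $g^*\in O(d)$ has $L_{g^*}(\pi^*)\le r_*^2$, and so $\omega(g^*)\le r_*$.

The Lipschitz property gives $L_g(\pi_g)\le L_g(\pi^*)\le\sigma^2$. By Lemma \ref{lem:growth}, the matrix $\Delta=S^{\pi_g}-S^{\pi^*}$ satisfies $\|\alpha\Delta\|\le2\sigma$ and $\|\Delta\|_m\le\sqrt8\sigma$. The same lemma puts both $W\beta$ and $g\beta$ within $\sigma$ of $\alpha S^{\pi^*}$. Therefore
\[
L_W(\pi_g)-L_W(\pi^*)=L_g(\pi_g)-L_g(\pi^*)-2\langle(W-g)\beta,\alpha\Delta\rangle\le8\sigma^2 .
\]
Taylor's formula and Proposition \ref{prop:smooth} now give $\E(\pi_g)\le\E^*+8\sigma^2+4n\sigma^2$. This is at most $9n\sigma^2$, since $\E^*\le\sigma^2$ and $n\ge2$.
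\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:few}}

We first show that $d-1$ vectors control an orthogonal matrix of known determinant.

\begin{lemma}\label{lem:drop}
From any $Z\in\R^{d\times d}$ one can delete a column so that the remaining matrix $Z'$ satisfies $\|MZ\|^2\le5d\,\|MZ'\|^2$ for all $M=(g-g')^T$ with $g,g'\in O(d)$ and $\det g=\det g'$.
\end{lemma}
\begin{proof}
Let $s$ be the least singular value of $Z$, and let $v$ be a unit vector with $\|Zv\|=s$. Delete a column $z_j$ such that $|v_j|\ge d^{-1/2}$.

We claim that $s\|M\|_{\rm op}\le\|MZ'\|$, and may assume $s>0$ and $M\ne0$. We have $M^TM=2I-R-R^T$ with $R=gg'^T\in SO(d)$, so the nonzero eigenvalues of $M^TM$ have even multiplicity. Thus $M$ attains its operator norm on a plane. This plane meets the range of $Z'$, a hyperplane, in a vector $Z'v'$ with $\|v'\|=1$. Since $\|Z'v'\|\ge s$, we get $s\|M\|_{\rm op}\le\|MZ'v'\|\le\|MZ'\|$, as claimed.

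It follows that $|v_j|\,\|Mz_j\|\le\|MZv\|+\|MZ'\|\le2\|MZ'\|$. Hence $\|MZ\|^2\le(1+4d)\|MZ'\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:few}]
Let $l$ be the rank of $H_\mu$. If $l=0$, then $d_\alpha=0$ and there is nothing to prove. Denote the atoms of $\mu$ by $x_i$ and their masses by $\mu_i$. Put $\theta_g(i)=\min_y\|g^T\alpha\hat x_i-\beta\hat y\|^2$, where $y$ ranges over the atoms of $\nu$. Then
\begin{equation}\label{eq:theta}
\sum_i\mu_i\theta_g(i)\le\omega(g)^2 .
\end{equation}

\emph{The candidates attached to a basis.} Let $I=(i_1,\dots,i_l)$ be such that the $\hat x_{i_k}$ form a basis of the range of $H_\mu$. Let $(\xi_k)$ be the dual basis of this range, and put $w_k=d\|\xi_k\|^2$. Since $H_\mu v=\sum_k\langle v,\hat x_{i_k}\rangle\xi_k$, Cauchy-Schwarz gives
\[
H_\mu\preceq\sum_kw_k\hat x_{i_k}\hat x_{i_k}^T .
\]
Let $Z$ have columns $\sqrt{w_k}\,\alpha\hat x_{i_k}$, followed by $d-l$ zero columns. Then $\alpha^2\preceq ZZ^T$. Apply Lemma \ref{lem:drop} to $Z$, and let $\sum'$ denote the sum over the indices $k\le l$ that remain. There are at most $d-1$ of them.

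For each choice of atoms $y_k$ of $\nu$ at these indices, and for each sign, take a minimizer of
\[
\mathrm{res}(g')^2={\sum}'w_k\|g'^T\alpha\hat x_{i_k}-\beta\hat y_k\|^2
\]
among the orthogonal matrices whose determinant has that sign. This is a Procrustes problem with known correspondences, solved by one singular value decomposition. We obtain a set $\G_I$ of at most $2N^{d-1}$ matrices.

Given $g$, choose the $y_k$ attaining $\theta_g(i_k)$ and the sign of $\det g$. Let $g'\in\G_I$ be the corresponding matrix and $M=(g-g')^T$. Then $\|MZ'\|\le\mathrm{res}(g)+\mathrm{res}(g')\le2\,\mathrm{res}(g)$, so
\begin{equation}\label{eq:basis}
d_\alpha(g,\G_I)^2\le\|M\alpha\|^2\le\|MZ\|^2\le20d^2\sum_{k\le l}\|\xi_k\|^2\theta_g(i_k).
\end{equation}

\emph{The choice of the basis.} Write $\vol$ for the volume of the parallelotope spanned by a list of vectors. By the Cauchy-Binet formula and $\sum_i\mu_i\hat x_i\hat x_i^T=H_\mu$,
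\begin{equation}\label{eq:CB}
\sum_{i_1,\dots,i_j}\mu_{i_1}\cdots\mu_{i_j}\vol(\hat x_{i_1},\dots,\hat x_{i_j})^2=j!\binom lj .
\end{equation}
Hence $\mathbb P(I)=\mu_{i_1}\cdots\mu_{i_l}\vol(\hat x_{i_1},\dots,\hat x_{i_l})^2/l!$ is a probability distribution on bases.

(a) Find the most probable $I$ by enumeration, and let $\G_0=\G_I$. Replacing $i_k$ by $i$ multiplies $\mathbb P(I)$ by $\mu_i\langle\hat x_i,\xi_k\rangle^2/\mu_{i_k}$, so this ratio is at most $1$. Summing over $i$ gives $\|\xi_k\|^2\le N\mu_{i_k}$. The $i_k$ are distinct, so \eqref{eq:theta} and \eqref{eq:basis} give $d_\alpha(g,\G_0)^2\le20d^2N\omega(g)^2$.

(b) Draw $I$ from $\mathbb P$. The product $\|\xi_k\|\vol(\hat x_{i_1},\dots,\hat x_{i_l})$ is the volume spanned by the $l-1$ vectors other than $\hat x_{i_k}$. By \eqref{eq:CB} with $j=l-1$,
\[
\mathbb E\big[\|\xi_k\|^2\theta_g(i_k)\big]\le\sum_i\mu_i\theta_g(i),\qquad\text{and so}\qquad\mathbb E\,d_\alpha(g,\G_I)^2\le20d^3\omega(g)^2 .
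\]
By Markov's inequality, each $g\in\{\omega\le r\}$ is within $7d^{3/2}r$ of $\G_I$ with probability at least $1/2$. Let $\mathcal T$ be a finite subset of $\{\omega\le r\}$ with pairwise distances larger than $14d^{3/2}r$. For some $I$, at least half of its elements are within $7d^{3/2}r$ of an element of $\G_I$, and no two of them can share that element. Thus $|\mathcal T|\le4N^{d-1}$. A maximal such set provides the centers of the covering.
\end{proof}

\section{Proofs of Section \ref{sec:algo}}\label{app:algo}

\subsubsection*{Proof of Proposition \ref{prop:locate}}
\begin{proof}
\emph{Initialization.} Compute $U_0=\min_{g\in\G_0}\E(\pi_g)$. We have $d_\alpha(g^*,\G_0)\le5d\sqrt Nr_*$, so Proposition \ref{prop:procrustes} gives $\E^*\le U_0\le324nd^2Nr_*^2$. If $U_0=0$, we return a coupling of zero cost. Otherwise $r_*>0$, and $r_0=5d\sqrt{nNU_0}$ satisfies
\[
d_\alpha(g^*,\G_0)\le r_0,\qquad r_*\le r_0\le90nd^2Nr_* .
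\]
Put $r_j=2^{-j}r_0$ for $0\le j\le j_1=\lceil\log_2(90nd^2N)\rceil$, so that $r_{j_1}\le r_*$.

\emph{Refinement.} We construct sets $\G_j$ of size $O(N^{d-1})$ such that
\begin{equation}\label{eq:inv}
r_j\ge r_*\quad\Longrightarrow\quad d_\alpha(g^*,\G_j)\le r_j .
\end{equation}
Given $\G_{j-1}$, write $r=r_j$ and perform the following steps.
\begin{enumerate}
\item For each $g\in\G_{j-1}$, take an $r/4$-net, of size $O(1)$, of the ball of center $\alpha g$ and radius $2r$ in $\R^{d\times d}$. For each net point $M$, compute $g'\in O(d)$ minimizing $\|\alpha g'-M\|$. This is an orthogonal polar factor of $\alpha M$.
\item Compute $\omega(g')$, and discard $g'$ if $\omega(g')>2r$.
\item In each of the $d^2$ coordinates, sort the values taken by the remaining matrices $\alpha g'$ and cover them greedily by disjoint half-open intervals of length $r/(2d)$. Keep one $g'$ from each occupied product of intervals. These matrices form $\G_j$.
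\end{enumerate}
Suppose that $r\ge r_*$. By induction $d_\alpha(g^*,\G_{j-1})\le2r$, so step 1 produces some $g'$ with $d_\alpha(g',g^*)\le r/2$. It survives step 2, because $\omega(g')\le r_*+r/2$. The boxes of step 3 have diameter at most $r/2$, which proves \eqref{eq:inv}.

For any value of $r$, we have $\G_j\subset\{\omega\le2r\}$. This set is covered by $4N^{d-1}$ balls of radius $O(r)$, and each ball meets $O(1)$ boxes. Hence $|\G_j|=O(N^{d-1})$, with a constant independent of $j$. Each round therefore solves $O(N^{d-1})$ OT problems.

\emph{Choice of the scale.} Let $U$ be the least value of $\E(\pi_g)$ over $g\in\bigcup_j\G_j$. Some $r_j$ lies in $[r_*,2r_*)$, so \eqref{eq:inv} and Proposition \ref{prop:procrustes} give $\E^*\le U\le81nr_*^2$. Let $j$ be the last index with $r_j^2\ge nU$, which exists because $r_0^2\ge nU_0$. Then $r_j\ge r_*$. Either $j=j_1$ and $r_j\le r_*$, or $r_j<2\sqrt{nU}$. In both cases $r_j\le18nr_*$.

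Return $\rho=6nr_j$ and the couplings $\pi_g$, $g\in\G_j$, for which $n\E(\pi_g)\le\rho^2$. For the element of $\G_j$ nearest to $g^*$, Proposition \ref{prop:procrustes} applies with $\sigma\le2r_j$. Its coupling is therefore in the list, and $\|S^{\pi_g}-S^{\pi^*}\|_m\le\rho$.
\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:proj}}

We use the following property of the ellipsoid method \cite[Theorem 2.4]{Bub}, which reduces to bisection in dimension one. Let $\psi$ be a continuous concave function on a ball of dimension at most $D$, whose values there lie in an interval of length $\Omega$. In $t$ steps, the method queries values and supergradients at no more than $t$ points of the ball, and the best value found is within $2\Omega e^{-t/(2D^2)}$ of the maximum. The queries depend only on the ball and on the earlier answers. Recovering a primal solution from these answers is a standard device \cite{GLS}.

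\begin{proof}
Let $L=L_{W_{\pi_0}}$. By Proposition \ref{prop:smooth}(b) and Lemma \ref{lem:growth}, every coupling $\pi$ satisfies
\begin{equation}\label{eq:lin}
\langle\nabla\Phi(u_0),J\pi-u_0\rangle=L(\pi)-L(\pi_0),\qquad L(\pi)\ge0,\qquad L(\pi_0)\le\rho^2 .
\end{equation}

\emph{The projection is close to $u_0$.} For $\bar u=\proj_Kp_0$, the variational inequality of the projection and \eqref{eq:lin} give $\|\bar u-u_0\|^2\le\langle p_0-u_0,\bar u-u_0\rangle\le\rho^2/n$. Projections are $1$-Lipschitz, so
\begin{equation}\label{eq:five}
\|\proj_Kp-u_0\|\le5\rho .
\end{equation}

\emph{The OT solutions are close to $u_0$.} Let $\B'$ be the ball of center $u_0$ and radius $8\rho$. For $w\in\B'$, let $u=u(w)=J\pi$ minimize $\langle w-p,\cdot\rangle$ over $K$. The vector $w-p$ is within $12\rho$ of $\nabla\Phi(u_0)/n$, and $\langle w-p,u-u_0\rangle\le0$. By \eqref{eq:lin}, the number $\sigma=\max(\rho,L(\pi)^{1/2})$ satisfies
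\[
\sigma^2\le\rho^2+12n\rho\|u-u_0\| .
\]
On the other hand, Lemma \ref{lem:growth} gives $\|u-u_0\|\le3\sigma+\sigma^2/(24n\rho)$. Together these imply $\sigma^2/2\le\rho^2+36n\rho\sigma\le37n\rho\sigma$. Hence $\sigma\le74n\rho$ and
\begin{equation}\label{eq:confined}
\|u(w)-u_0\|\le500n\rho .
\end{equation}

\emph{The dual problem.} For a nonempty compact convex set $X\subset V$, put
\[
\psi_X(w)=\|p\|^2-\|w\|^2+2\min_{u\in X}\langle w-p,u\rangle .
\]
If $u$ attains the minimum, then $2(u-w)$ is a supergradient of $\psi_X$ at $w$. At $w=\proj_Xp$ one can take $u=w$. This point therefore maximizes $\psi_X$, with value $\dist(p,X)^2$. Moreover $\psi_X+\|\cdot\|^2$ is concave. So a point of $\B'$ that is $h^2$-optimal for $\psi_X$ on $\B'$ is within $h$ of the maximizer on $\B'$.

Run the ellipsoid method for $\psi_K$ on $\B'$, at the cost of one OT problem per query. Let $K'\subset K$ be the convex hull of the points $u(w)$ obtained. The same run is a valid run for $\psi_{K'}$. By \eqref{eq:confined}, both functions are $O(\rho)$-Lipschitz on $\B'$, so we can take $\Omega=O(\rho^2)$ for both. After $O(\ln(1/\eta))$ steps, the best query $\bar w$ is thus $h^2$-optimal on $\B'$ for both functions.

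It follows that the maximizer of $\psi_{K'}$ on $\B'$ is within $2h\le2\rho$ of $\proj_Kp$. By \eqref{eq:five} it is interior to $\B'$, so it is a global maximizer. Consequently
\[
\dist(p,K')^2\le\psi_{K'}(\bar w)+h^2=\psi_K(\bar w)+h^2\le\dist(p,K)^2+h^2 .
\]
We take $u_p=\proj_{K'}p$. To compute it, project $p$ onto the affine hull of each affinely independent set of the points $u(w)$, and keep the nearest projection with nonnegative barycentric coordinates. There are $O(\ln^{D+1}(1/\eta))$ such sets. The same convex combination of at most $D+1$ OT plans is a coupling that represents $u_p$.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:near}}
\begin{proof}
If $V=\{0\}$, then $\E$ is constant. Otherwise, let $\B$ be the ball of center $p_0$ and radius $4\rho$. Radially projecting a grid on the facets of a circumscribed cube gives an $h$-net of $\partial\B$ with $O(\eta^{-(D-1)/2})$ points. With Lemma \ref{lem:proj}, this bounds the number of OT problems.

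Let $q\in\partial\B$ and $b=\proj_Kq$. Take a net point $p$ with $\|p-q\|\le h$, and put $\delta=u_p-b$. Expanding $\|u_p-p\|^2\le\|b-p\|^2+h^2$ gives $\|\delta\|^2+2\langle b-q,\delta\rangle\le h^2+2h\|\delta\|$. Therefore
\begin{equation}\label{eq:net}
\tfrac12\|\delta\|^2+2\langle b-q,\delta\rangle\le3h^2 ,
\end{equation}
and both terms on the left are nonnegative.

Let $u^*=J\pi^*$. Both $\int c\,d\pi^*$ and $\int c\,d\pi_0$ lie in $[0,\rho^2]$, so $\|u^*-u_0\|\le2\rho$. Since $\nabla\Phi$ is $n$-Lipschitz on $K$, the point $u^*-\nabla\Phi(u^*)/n$ belongs to $\B$.

\emph{Case 1: $\nabla\Phi(u^*)\ne0$.} For some $t\ge1/n$, the point $q=u^*-t\nabla\Phi(u^*)$ lies on $\partial\B$. First-order optimality of $u^*$ gives $b=u^*$. By Taylor's formula and \eqref{eq:net},
\[
\Phi(u_p)-\Phi(u^*)\le\frac1t\langle b-q,\delta\rangle+\frac n2\|\delta\|^2\le3nh^2 .
\]

\emph{Case 2: $\nabla\Phi(u^*)=0$.} Then $u^*\in K\cap\B$. If $u^*=u_0$, we are done. Otherwise let $b$ be the last point of $K\cap\B$ on the ray from $u_0$ through $u^*$, so that $u^*=u_0+\tau(b-u_0)$ with $0<\tau\le1$. If $b\in\partial\B$, take $q=b$. If not, $b$ is on the boundary of $K$ in $V$, and we take for $q$ the point where an outward normal ray from $b$ meets $\partial\B$. In both cases $b=\proj_Kq$. The point $u^*+\tau\delta$ lies on $[u_0,u_p]$, and \eqref{eq:net} gives
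\[
\Phi(u^*+\tau\delta)-\Phi(u^*)\le\frac n2\|\delta\|^2\le3nh^2 .
\]
As $3nh^2=\eta\rho^2$, the proposition follows.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
(a) Apply Proposition \ref{prop:locate}. Unless it finds a coupling of zero cost, run Algorithm \ref{alg:near} from every listed coupling with $\eta=\epsilon/(108^2n^5)$, and keep the best output. Since $\eta\rho^2\le\epsilon\E^*$, Proposition \ref{prop:near} gives the claim.

(b) If $c=0$, let $\pi_0=\mu\times\nu$. Otherwise let $\pi_0$ solve the OT problem with cost $c$, and subtract optimal dual potentials from $c$. This keeps $c\ge0$, changes $\E$ by a constant, and makes $\int c\,d\pi_0=0$. In either case $\E(\pi_0)\le2\Lambda$. If $\Lambda=0$, then $\pi_0$ is optimal. Otherwise put $\rho^2=4n\Lambda$. A difference of two contractions has operator norm at most $2$, so \eqref{eq:trace} gives $\|S^{\pi_0}-S^{\pi^*}\|_m\le\rho$. It remains to run Algorithm \ref{alg:near} once, with $\eta=\epsilon/(4n)$.

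Forming a cost matrix, or computing $J\pi$ or $\E(\pi)$, takes $O(N^2)$ operations. The operation count then follows from Lemma \ref{lem:proj}. For the memory, we enumerate the net one point at a time. We store the queries $w$, the points $u(w)$ and, in (a), the sets $\G_j$. Transport plans are recomputed by a deterministic solver when they are needed, so only $O(1)$ of them are held at once. This changes $T$ by a constant factor.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:GW2}}
\begin{proof}
Center $\mu$ and $\nu$, and put $\chi=\|x\|^2-\|y\|^2$. Its mean $\bar\chi$ does not depend on the coupling. We have
\[
\|x-x'\|^2-\|y-y'\|^2=\chi+\chi'-2\big(\langle x,x'\rangle-\langle y,y'\rangle\big).
\]
When we square and integrate, the product of $\chi+\chi'$ with the last bracket has integral zero, by centering. The cost is therefore $\E(\pi)$ for the form $2\langle\cdot,\cdot\rangle$ and $c=2\chi^2+2\bar\chi^2\ge0$. Theorem \ref{thm:main}(a) applies with $D\le d^2+1$.
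\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:lower}}
\begin{proof}
(a) Each OT problem minimizes a linear form in $\Sigma^\pi$, and we record the corresponding supporting half-space when that form is nonzero. The set $P^+\cap\mathcal C$ corresponds to a compact convex set of contractions $S=H_\mu SH_\nu$, on which $f=\Lambda-2Q$. For $c=0$, the proofs of Proposition \ref{prop:smooth}, Lemmas \ref{lem:growth} and \ref{lem:proj}, Proposition \ref{prop:near} and Theorem \ref{thm:main}(b) use only that the $S^\pi$ form a compact convex set of contractions. Every answer received remains a minimizer over the larger set. The run is thus also a valid run for that set, and its output satisfies
\[
\GW_m(\mu,\nu)^2\le F(\pi)\le\min_{P^+\cap\,\mathcal C}(\Lambda-2Q)+\epsilon\Lambda .
\]

(b) Fix an even integer $\kappa\ge\max(4,(d^2-1)/\gamma)$. In this proof, constants may depend on $d$ and $\kappa$ but not on $\epsilon$. We build a curved convex body $P$, a family of forms for which a level set of $Q$ agrees with $\partial P$ to order $\kappa$ at one point, and marginals with $P_\Pi$ close to $P$.

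\emph{The body.} Let $v_i=e_i$ for $1\le i\le d$ and $v_0=e_1+\dots+e_d$. The Minkowski sum $P_0=\sum_{i=0}^d\{v_iw^T:\|w\|\le1\}$ has nonempty interior. Its support function $M\mapsto\sum_i\|M^Tv_i\|$ is smooth near the identity. Its second derivative at the identity in a direction $M$ vanishes only if every $v_i$ is an eigenvector of $M^T$, that is, only if $M$ is a multiple of the identity. Hence $\partial P_0$ is smooth, with positive principal curvatures, near the point whose outer normal is the identity.

Let $P=P_0+\xi\zeta^T$, with $\zeta=e_2-e_1$ and $\xi$ a large positive multiple of $e_1$. Then every $\Sigma\in P$ has negative trace, and its $(1,2)$ entry exceeds its $(2,1)$ entry. Let $\Sigma_0\in\partial P$ be the translate of the point above. Neither $0$ nor $\Sigma_0^T$ belongs to $P$.

\emph{The forms.} Let $\varphi$ be the signed distance to $\partial P$, negative inside $P$. It is smooth near $\Sigma_0$. By Hermite interpolation, there is a polynomial $q_0$ such that $q_0-\varphi$ vanishes to order $\kappa$ at $\Sigma_0$, and $q_0$ vanishes to order $\kappa$ at $0$ and at $\Sigma_0^T$. Put
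\[
q(\Sigma)=q_0(\Sigma)+q_0(\Sigma^T)-C_1\big(\|\Sigma\|\,\|\Sigma-\Sigma_0\|\,\|\Sigma-\Sigma_0^T\|\big)^\kappa .
\]
On $P$, the sum of the first two terms is at most $\varphi+O(\|\Sigma-\Sigma_0\|^\kappa)$. So $q\le0$ on $P$ when $C_1$ is large. Choose $j$ with $2j\ge\max(\kappa,\deg q)$ and set, for $C_2>0$,
\[
Q(\Sigma)=q(\Sigma)+C_2(\tr\Sigma)^3(\tr\Sigma-\tr\Sigma_0)^{2j}.
\]
Since the trace is negative on $P$,
\begin{equation}\label{eq:Q}
Q\le0\ \text{ on }P,\qquad Q=\varphi+O(\|\Sigma-\Sigma_0\|^\kappa)\ \text{ near }\Sigma_0 .
\end{equation}

We check that $Q$ comes from a family of forms. The polynomial $q$ is invariant under transposition and has no term of degree below $4$. Its homogeneous part of degree $l$ can thus be written $\tr(M_l\Sigma^{\otimes l})$ with $M_l$ symmetric. Because $\tr\Sigma_0<0$, the term added to $q$ contains each $(\tr\Sigma)^l=\tr(\Sigma^{\otimes l})$, $3\le l\le2j+3$, with a positive coefficient. For large $C_2$, every homogeneous part of $Q$ is therefore $\tr(M'_l\Sigma^{\otimes l})$ with $M'_l\succeq0$. Writing each $M'_l$ as a sum of matrices $m_km_k^T$ gives $Q(\Sigma)=\sum_k\langle m_k,\Sigma^{\otimes n_k}m_k\rangle$.

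\emph{The marginals.} The Euclidean norm of $z$ is a constant multiple of the average of $|\langle z,w\rangle|$ over unit vectors $w$. Discretizing this average gives a finite sum of segments
\[
P_1=\sum_{l\ge1}\lambda_l\,[-1,1]\,z_lw_l^T
\]
within Hausdorff distance $\epsilon/2$ of $P_0$, with $\lambda_l>0$, $\sum_l\lambda_l=O(1)$ and $\|z_l\|,\|w_l\|\le\sqrt d$. We append the pairs $(z_l,w_l)=(e_i,0)$ and $(0,e_i)$, $1\le i\le d$, with a large constant weight $C_3$. This does not change $P_1$.

For large $t$, let $\mu_0$ put mass $\lambda_lt^{-2l}/2$ at each of $\pm t^lz_l$, and its remaining mass at $0$. Define $\nu_0$ in the same way from the $w_l$. Both measures are centered, and we regard their atoms as labelled by the level $l$. In any coupling, the pairs within level $l$ contribute to $\Sigma^\pi$ an element of $\lambda_l[-1,1]z_lw_l^T$. The pairs between two levels $l\ne l'$ contribute $O(t^{l+l'-2\max(l,l')})=O(1/t)$. Conversely, every point of $P_1$ is attained by a coupling that preserves the levels.

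Let $\mu$ and $\nu$ be the translates of $\mu_0$ by $\xi$ and of $\nu_0$ by $\zeta$. This adds $\xi\zeta^T$ to every $\Sigma^\pi$. For $t$ large enough in terms of $\epsilon$, the set $P_\Pi$ is therefore within Hausdorff distance $\epsilon$ of $P$. The matrices $\tilde\Sigma^\mu$ and $\tilde\Sigma^\nu$ are bounded independently of $\epsilon$, so $\Lambda=O(1)$. Their eigenvalues are at least $C_3$, so $\mathcal C$ contains the unit neighborhood of $P$ when $C_3$ is large.

\emph{Counting the half-spaces.} By \eqref{eq:Q}, $\max_{P_\Pi}Q\le O(\epsilon)$. An $\epsilon$-certificate thus forces $Q\le C_4\epsilon$ on $P^+\cap\mathcal C$, for a constant $C_4$. Let
\[
\Gamma=\{\Sigma\in\partial P:\|\Sigma-\Sigma_0\|\le\epsilon^{1/\kappa}\}.
\]
Move $\Sigma\in\Gamma$ a distance $C_5\epsilon$ along the outer normal. By \eqref{eq:Q}, for a large constant $C_5$ and all small $\epsilon$, the new point lies in $\mathcal C$ and has $Q>C_4\epsilon$. Some half-space of the certificate must exclude it, and we assign $\Sigma$ to that half-space. Since the half-space contains $P_\Pi$, its unit outer normal $M$ satisfies
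\[
\langle M,\Sigma\rangle\ge\max_P\langle M,\cdot\rangle-(C_5+1)\epsilon .
\]
If two points of $\Gamma$ are assigned to the same half-space, their midpoint also satisfies this inequality, so it is within $(C_5+1)\epsilon$ of $\partial P$. As the curvatures are positive, the two points are at distance $O(\sqrt\epsilon)$. Each half-space thus accounts for a part of $\Gamma$ of area $O(\epsilon^{(d^2-1)/2})$. The area of $\Gamma$ is of order $\epsilon^{(d^2-1)/\kappa}\ge\epsilon^\gamma$, which gives the stated bound.
\end{proof}

\end{document}
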